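# Sharp Bounds on the VC-Dimension and Pseudodimension of Wide Low-Rank Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many entries of an $n\times m$ matrix can be shattered by matrices of rank $k$. For $k\to\infty$, $n\ge k^52^k$ and $m\ge 2^{k+2}kn\ln k$, we show that the VC-dimension is $km+(2+o(1))2^kkn\ln k$ and the pseudodimension is $km+(4+o(1))2^kkn\ln k$. We also find the leading constant of both dimensions when $k\to\infty$, $n\ge2k$ and $m/(kn)\to\infty$, and show that rank-one matrices with $n\le m$ have pseudodimension exactly $m+2n-2$.

## 1 Introduction

A low-rank model for collaborative prediction is a product $X=UV$, with $U\in\mathbb R^{n\times k}$ and $V\in\mathbb R^{k\times m}$. The rows $u_i$ of $U$ act as features, and the columns $v_a$ of $V$ as linear predictors. If features in general position are fixed in advance, each predictor shatters $k$ entries, and the VC-dimension is $km$. How much capacity is added by learning the features as well?

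Counting parameters suggests about $kn$. We show that when there are enough rows and columns, the answer is exponential in $k$, and we determine it asymptotically, including the constant.

Consider a set of entries $S\subseteq[n]\times[m]$ and thresholds $P\in\mathbb R^S$. A matrix $X$ *realizes* a labeling $Y\in\{\pm\}^S$ if $Y_{ia}(X_{ia}-P_{ia})>0$ for all $ia\in S$. The pair $(S,P)$ is *shattered* if every labeling is realized by a matrix of rank at most $k$. The pseudodimension $\operatorname{pd}(n,m,k)$ is the largest $|S|$ in a shattered pair. The VC-dimension $\operatorname{vc}(n,m,k)$ is the largest such $|S|$ with $P=0$.¹ Figure 1 lists our results.

| Range | VC-dimension | Pseudodimension |
|---|---|---|
| $k\to\infty$, $n\ge k^52^k$, $m\ge2^{k+2}kn\ln k$ | $km+(2+o(1))2^kkn\ln k$ | $km+(4+o(1))2^kkn\ln k$ |
| $k\to\infty$, $n\ge2k$, $\frac m{kn}\to\infty$, $\frac1k\log_2\frac mn\to\beta$ | $(\alpha(\beta)+o(1))km$ | $(\alpha(\beta)+o(1))km$ |
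| $k=1$, $n\le m$ | | $m+2n-2$ |

*Figure 1: Summary of results. The function $\alpha$, defined in Section 5, decreases from $\alpha(0)=2$ to $\alpha(1)=1$.*

These quantities limit any generalization bound that holds for all rank-$k$ matrices and all distributions on entries. If $s$ entries are sampled from a shattered set $S$, some rank-$k$ matrix fits all of them and is wrong on at least $|S|-s$ others.

**Prior Work** Srebro and Jaakkola [1] bound the number of sign configurations of rank-$k$ matrices by counting the oriented matroids of $U$. They also bound the pseudodimension of rank-one matrices by $2(n+m)\log(n+m)$, and propose reaching rank $k$ through a conjecture on sums of function classes. The later version with Alon [2] refutes that conjecture. It bounds the pseudodimension directly, by $k(n+m)$ times a logarithm, using Warren's theorem [3]. Khavari and Rabusseau [4] give upper and lower bounds of order $k(n+m)$. We know of no earlier determination of the leading constant, or of the excess over $km$.

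Classical arguments give partial information about the excess. A union bound over columns, as in the sign-rank construction of Alon, Frankl and Rödl [5], gives order $2^kn/k$ for large $m$. Counting oriented matroids in the manner of [1, 6] gives the upper bound $O(2^kk^2n)$. Neither is tight, and Sections 2 and 3 close the gap. These two arguments do suffice for the leading constant, as we show in Section 5.

¹ In [1], a zero entry counts as positive. This does not affect the pseudodimension, and the VC-dimension under that convention lies between $\operatorname{vc}$ and $\operatorname{pd}$.

## 2 Shattering Bounds for Low-Rank Matrices

Here and in Section 3, $k$ is sufficiently large, and $o(1)$ denotes a function of $k$ alone that tends to zero.

**Theorem 1.** *Let $\Delta=2^kkn\ln k$. For all $n$ and $m$,*
$$\operatorname{vc}(n,m,k)\le km+(2+o(1))\Delta,\qquad \operatorname{pd}(n,m,k)\le km+(4+o(1))\Delta .$$
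*If $n\ge k^52^k$, then also*
$$\operatorname{vc}(n,m,k)\ge km+\min\{m,(2-o(1))\Delta\},\qquad \operatorname{pd}(n,m,k)\ge km+\min\{m,(4-o(1))\Delta\}.$$

We prove the upper bounds in this section and the lower bounds in the next.

Two observations are used throughout. First, shattering involves finitely many strict inequalities. We may therefore perturb the thresholds, and perturb each realizing $U$ away from the zeros of finitely many nonzero polynomials. Second, shattering survives deleting entries, splitting a column into several columns, and taking unions on disjoint sets of rows and columns.

We start with a single column containing $k+1$ entries.

**Lemma 2.** *Suppose $k+1$ vectors $u_i$ span $\mathbb R^k$ and satisfy $\sum_ic_iu_i=0$, with every $c_i\neq0$. Let $p\in\mathbb R^{k+1}$ and $\sigma\in\{\pm\}^{k+1}$. The system $\sigma_i(\langle u_i,v\rangle-p_i)>0$ has no solution $v$ if and only if*
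$$\sigma=\pm\operatorname{sign}c\quad\text{and}\quad\sum_i\sigma_i|c_i|p_i\ge0 .$$

*Proof.* The vectors $(\langle u_i,v\rangle-p_i)_i$ form the hyperplane $\{x:\langle c,x\rangle=-\langle c,p\rangle\}$. If $\sigma\ne\pm\operatorname{sign}c$, then $\langle c,x\rangle$ takes every real value on the open orthant $\sigma$. Otherwise, negating $c$ if needed, we have $\sigma=\operatorname{sign}c$, and it takes exactly the positive values. □

Each such column thus forbids one sign pattern for a list of polynomials in $U$. The next lemma bounds the number of forbidden patterns that can always be avoided. As in Warren's proof, we count components of zero sets. In the spirit of Clarkson and Shor [7], we weight each component by the probability that it lies on the boundary of the forbidden region.

We use Milnor's bound [8]: the common zero set in $\mathbb R^N$ of polynomials of degree at most $D$ has at most $(2D)^N$ connected components.

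**Lemma 3.** *Let $g_{ai}$, for $a\in[s]$ and $i\in[\ell]$, be polynomials of degree at most $D$ on $\mathbb R^N$. Suppose that for every $\tau\in\{\pm\}^{s\times\ell}$ there is a point at which none of them vanishes and $(\operatorname{sign}g_{ai})_i\ne(\tau_{ai})_i$ for every $a$. Then for $0<\delta<\ln2$,*
$$s\le\frac{2^\ell N\ln(4D\ell/\delta)}{2-e^\delta}.$$

*Proof.* Subtract small generic constants from the polynomials. The hypothesis is preserved, and now no $N+1$ of them have a common zero.

For each $\tau$, the set
$$\Omega_\tau=\{x:\ \min_i\tau_{ai}g_{ai}(x)\le0\text{ for all }a\}$$
is closed and nonempty. Call $a$ *tight* at $x$ if its minimum is zero. Let $A_\tau(x)$ consist of the pairs $(a,i)$ with $a$ tight and $g_{ai}(x)=0$.

Choose $x\in\Omega_\tau$ with $A=A_\tau(x)$ as large as possible. Then $|A|\le N$. Let $\Gamma$ be the component containing $x$ of the common zero set of the polynomials indexed by $A$. Consider the points $x'\in\Gamma\cap\Omega_\tau$ with $A_\tau(x')\supseteq A$. They form a closed set. At each of them, maximality gives $A_\tau(x')=A$. Hence $\tau_{ai}g_{ai}(x')>0$ when $a$ occurs in $A$ but $(a,i)\notin A$, and the minimum is negative when $a$ does not occur in $A$. These conditions are open, so the set is also open in $\Gamma$, and therefore equals $\Gamma$.

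Fix, independently of $\tau$, a point $x_\Gamma$ in each component of each zero set with $|A|\le N$. We have shown that for every $\tau$, some pair $(A,\Gamma)$ satisfies $x_\Gamma\in\Omega_\tau$ and $A_\tau(x_\Gamma)=A$.

Now draw $\tau$ uniformly, fix $(A,\Gamma)$, and write $A_a=\{i:(a,i)\in A\}$. If $A_a$ is empty, the event above excludes at least one value of $(\tau_{ai})_i$. Otherwise it determines $\tau_{ai}$ for all $i\notin A_a$. Its probability is therefore at most $\prod_aw(A_a)$, where $w(\emptyset)=1-2^{-\ell}$ and $w(I)=2^{|I|-\ell}$ for $I\ne\emptyset$.

Put $\xi=\delta/(2\ell)$. Taking a union bound and inserting the factor $\xi^{|A|-N}\ge1$, we get
$$1\le\Big(\frac{2D}{\xi}\Big)^N\Big(1-2^{-\ell}+2^{-\ell}\big((1+2\xi)^\ell-1\big)\Big)^s\le\Big(\frac{4D\ell}{\delta}\Big)^N\exp\big(-s2^{-\ell}(2-e^\delta)\big).\qquad\square$$

For longer columns a cruder count is enough. Warren's theorem [3] states that $M\ge N$ polynomials of degree at most $D$ on $\mathbb R^N$ take at most $(4eDM/N)^N$ sign patterns without zeros. Let $\epsilon_d=2^{-d}\sum_{j>k}\binom dj$.

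**Lemma 4.** *If a set consisting of $s$ columns with $d>k$ entries each is shattered, with any thresholds, then*
$$s\ln\frac1{1-\epsilon_d}\le kn\ln\big(4e\max\{k,2^ds/n\}\big).$$

*Proof.* Take the thresholds nonzero and $U$ generic. For column $a$, let $U_a$ be the relevant $d\times k$ submatrix of $U$, and let $p_a$ be its threshold vector. By Helly's theorem and Lemma 2, the labelings attainable in this column are determined by the signs of the maximal minors of $U_a$ and of $[U_a\mid p_a]$.

Altogether these are at most $2^ds$ polynomials of degree $k$ in $kn$ variables. They take at most $(4e\max\{k,2^ds/n\})^{kn}$ sign patterns. For each pattern, a column has at most $\sum_{j\le k}\binom dj=2^d(1-\epsilon_d)$ attainable labelings, the maximum number of regions cut out by $d$ hyperplanes in $\mathbb R^k$. Since all $2^{ds}$ labelings occur, the bound follows. □

*Proof of the upper bounds in Theorem 1.* Let $s$ be the number of columns with exactly $k+1$ entries. For each, let $c=(c_0,\dots,c_k)$ be the dependence among its rows given by the signed $k\times k$ minors of $U$. By Lemma 2, the hypothesis of Lemma 3 holds for the following polynomials.

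- With zero thresholds, take $c_0c_1,\dots,c_0c_k$, so $\ell=k$. The required point is a generic $U$ realizing the column labels $(+,\tau_{a1},\dots,\tau_{ak})$.
- With general thresholds, perturbed to be nonzero, take $\langle c,p\rangle c_0,\dots,\langle c,p\rangle c_k$, so $\ell=k+1$. The required point is a generic $U$ realizing $\tau$.

With $D=2k$, $N=kn$ and $\delta=1/\ln k$, we obtain $s\le(2+o(1))2^\ell kn\ln k$.

For $d\in\{k+2,k+3\}$ we have $\epsilon_d\ge2^{-k}$. Lemma 4 then shows that there are at most $4^kn$ columns of size $d$. Substituting this back shows that there are $O(k^2n/\epsilon_d)$ of them. Since $\epsilon_{k+2}\ge k2^{-k-2}$, there are $O(2^kkn)$ columns of size $k+2$.

Split all longer columns into pieces of size $k+3$, discarding at most half of their entries. Since $\epsilon_{k+3}\ge k^22^{-k-4}$, there are $O(2^kn)$ pieces, so these columns hold $O(2^kkn)$ entries. Thus $|S|\le km+s+O(2^kkn)$. □

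## 3 Shattering $k+1$ Entries in Each Column

To match Lemma 3, each parameter of $U$ must offer about $k^2$ effectively different values. We first achieve this for $r$ parameters, held by $r$ different rows. We then show that the same rows can hold almost $k$ such sets of parameters without interference.

Set
$$\kappa=\ln k,\qquad r=\lfloor k/\kappa\rfloor,\qquad h=k+1-r,\qquad R=r\kappa^2,\qquad\lambda=r(2\kappa-9\ln\kappa).$$
A *state* is a vector of angles $y\in(0,\pi/2)^r$.

**A sensitive random map** Fix $g\in\{h-1,h\}$. Choose $\varphi\in[0,2\pi)^r$ uniformly, and independently a $g\times(r+1)$ matrix $W$ of independent standard Gaussians. Define
$$z(y)=\big(R,\cot(y_1-\varphi_1),\dots,\cot(y_r-\varphi_r)\big),$$
$$\gamma(y)=\Big(\frac1{\sin(y_1-\varphi_1)},\dots,\frac1{\sin(y_r-\varphi_r)},\ Wz(y)\Big)\in\mathbb R^{r+g}.\tag{1}$$
Let $\rho(y,y')=\Pr\big(\operatorname{sign}\gamma(y)=\pm\operatorname{sign}\gamma(y')\big)$. The signs of $Wz$ are the usual random hyperplane hash [9], which resolves angles of about $1/k$. The poles of the cotangents magnify differences by a further factor of about $r$.

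**Lemma 5.** *For independent uniform states $y,y'$, we have $\mathbb E\,e^{\lambda\rho(y,y')}\le1+e^{-r/20}$.*

*Proof.* Put $\theta=\kappa^8/k^2$. Call $y,y'$ *close* if fewer than $r/\kappa$ indices satisfy $|y_i-y_i'|\ge\theta$. Then
$$\Pr(\text{close})\le2^r(4\theta/\pi)^{r(1-1/\kappa)}\le\exp\big(-r(2\kappa-8\ln\kappa-O(1))\big),$$
so $e^\lambda\Pr(\text{close})\le e^{-r}$.

Fix a pair that is not close, and put $\eta=\kappa^2/r\ge\theta$. Except with probability $e^{-2\kappa/\pi}$, some index with $|y_i-y_i'|\ge\theta$ has $|\sin(y_i-\varphi_i)|\le\eta$. For this index, $s=|\sin(y_i-y_i')|$ is at least $\theta/2$, and
$$|\cot(y_i-\varphi_i)-\cot(y_i'-\varphi_i)|\ge\frac{s}{\eta(\eta+s)}\ge\frac\theta{4\eta^2}.$$

Each cotangent is a standard Cauchy variable $C$, and $\mathbb E\min\{C^2/R^2,1\}\le4/(\pi R)$. By Markov's inequality, both $\|z(y)\|^2$ and $\|z(y')\|^2$ are at most $2R^2$, except with probability $8r/(\pi R)=O(\kappa^{-2})$.

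Outside these exceptional events, let $\omega$ be the angle between $z(y)$ and $z(y')$. The $2\times2$ minor formed by their constant coordinate and their $i$th cotangent gives
$$\sin\omega\ge\frac{R\cdot\theta/(4\eta^2)}{2R^2}=\frac{\kappa^2r}{8k^2}\ge\frac\kappa{9k}.$$
Each row of $W$ separates the two vectors with probability $\omega/\pi$. Since $g\ge k/2$, the probability that all rows or no rows separate them is at most $2e^{-\kappa/(18\pi)}$. We conclude that $\rho(y,y')=O(\kappa^{-2})$. In particular, $\lambda\rho(y,y')\le r/10$ for every pair that is not close.

Finally, for random $y,y'$, the first $r$ signs in (1) disagree independently, each with probability $\mathbb E|y_i-y_i'|/\pi=1/6$. So $\mathbb E\rho\le2(5/6)^r$. Using $e^x-1\le xe^x$ and $\ln(6/5)>0.18$,
$$\mathbb E\,e^{\lambda\rho}-1\le e^{-r}+2\lambda e^{r/10}(5/6)^r\le e^{-r/20}.\qquad\square$$

**Tests** A *test* is a random map $y\mapsto c(y)\in\mathbb R^{k+1}$, together with a rule for rejecting pairs $(y,\sigma)$ with $\sigma\in\{\pm\}^{k+1}$. The vector $c(y)$ will be the dependence among the rows of a column with thresholds $p$. There is one version for each dimension.

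*VC-dimension.* Let $p=0$, $g=h$ and $c=\gamma$. Reject if $\operatorname{sign}c(y)=\pm\sigma$. Put $q=2^{-k}$.

*Pseudodimension.* Let $p$ be $0$ in the first $r$ positions and $1$ in the last $h$, and let $g=h-1$. Independently choose a uniform ordered pair $(t,t')$ of distinct positions among the last $h$. To form $c(y)$, write $\gamma(y)$ in order in the positions other than $t'$, and put the negative of coordinate $t$ in position $t'$. Then multiply coordinate $t$ by a number $K>0$, to be chosen later. Reject if
$$\sigma_t=+,\qquad\sigma_{t'}=-,\qquad\operatorname{sign}c(y)=\pm\sigma.$$
This rule does not depend on $K$. Put $q=2^{-k-1}h/(h-1)$.

Call $(y,\sigma)$ *accepted* if $c(y)$ is defined, has no zero coordinate, and the pair is not rejected. For an accepted pair, the system in Lemma 2 with dependence $c(y)$ is solvable once $K$ is large. Indeed, the only case to check is $\operatorname{sign}c(y)=\pm\sigma$ in the second version. There $\sigma_t=-\sigma_{t'}$, so acceptance forces $\sigma_t=-$, and $\sum_i\sigma_i|c_i|p_i<0$ for large $K$.

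**Lemma 6.** *Let $T=\lfloor\lambda(1-q)^2/q\rfloor$, fix any $\sigma^1,\dots,\sigma^T$, and draw $T$ independent tests. With probability at least $1-e^{-r/20}$, there is a state $y$ such that test $j$ accepts $(y,\sigma^j)$ for every $j$.*

*Proof.* Adding $\pi$ to some $\varphi_i$, or negating a row of $W$, negates one coordinate of $\gamma(y)$ for all $y$ at once, and preserves the distribution. It follows that test $j$ rejects a state with a probability $q_j$ that does not depend on the state. It also follows that the test rejects both $y$ and $y'$ with probability $q_j\rho(y,y')$.

In the first version $q_j=q$. In the second,
$$q_j=2^{1-k}\Pr(\sigma^j_t=+,\ \sigma^j_{t'}=-)\le2^{1-k}\frac{h^2/4}{h(h-1)}=q .$$

Let $Z$ be the fraction of states, by volume, accepted by all the tests. Then $\mathbb EZ=\prod_j(1-q_j)$, and
$$\frac{\mathbb EZ^2}{(\mathbb EZ)^2}=\mathbb E_{y,y'}\prod_j\frac{1-2q_j+q_j\rho(y,y')}{(1-q_j)^2}\le\mathbb E_{y,y'}\,e^{\lambda\rho(y,y')}.$$
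Chebyshev's inequality and Lemma 5 give $\Pr(Z=0)\le e^{-r/20}$. □

**Realizing tests by linear maps** Let $\iota_i(y)\in(\mathbb R^2)^r$ equal $(\cos y_i,\sin y_i)$ in the $i$th plane and zero elsewhere. Write $\mathbb R^k=\mathbb R^{r-1}\times\mathbb R^h$, and let $b_1,\dots,b_h$ be the standard basis of the second factor.

**Lemma 7.** *For every test there is a linear map $L:(\mathbb R^2)^r\to\mathbb R^k$ such that, whenever $c(y)$ is defined, the vectors $L\iota_1(y),\dots,L\iota_r(y),b_1,\dots,b_h$ span $\mathbb R^k$ and have dependence $c(y)$.*

*Proof.* In both versions, the last $h$ coordinates of $c(y)$ are $\widetilde Wz(y)$ for some matrix $\widetilde W$. For $x=(x_1,\dots,x_r)\in(\mathbb R^2)^r$, put $\mu_i=\langle x_i,(-\sin\varphi_i,\cos\varphi_i)\rangle$ and $\nu_i=\langle x_i,(\cos\varphi_i,\sin\varphi_i)\rangle$. Define
$$Lx=\big((\mu_2-\mu_1,\dots,\mu_r-\mu_1),\ -\widetilde W(R\mu_1,\nu_1,\dots,\nu_r)\big).$$
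At $x=\sum_i\iota_i(y)/\sin(y_i-\varphi_i)$ we have $\mu_i=1$ and $\nu_i=\cot(y_i-\varphi_i)$. Thus $Lx=(0,-\widetilde Wz(y))$, which is the required dependence. The vectors span because the projections of $L\iota_2(y),\dots,L\iota_r(y)$ to $\mathbb R^{r-1}$ are nonzero multiples of its standard basis vectors. □

Next we store many states in the same $r$ rows. The device is a concave sequence of exponents, as in Viro's patchworking [10]. Its use here was suggested by Sottile's construction of Schubert problems with only real solutions [11].

**Lemma 8.** *Let $F=k-3r$. There are linear maps $\Pi_1,\dots,\Pi_F:\mathbb R^k\to(\mathbb R^2)^r$, depending on a parameter $M$ and ignoring the last $r$ coordinates, with the following property. For any states $y^1,\dots,y^F$ there are vectors $u_1,\dots,u_r$, depending on $M$ and supported on the first $k-r$ coordinates, such that for all $i$ and $\ell$,*
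$$\Pi_\ell u_i/\|\Pi_\ell u_i\|\to\iota_i(y^\ell)\qquad\text{as }M\to\infty.$$

*Proof.* Let $\Pi_\ell$ multiply coordinate $t$ by $M^{(2\ell-1)t}$ and retain coordinates $\ell,\dots,\ell+2r-1$, grouped in consecutive pairs. Put $x_{i0}=1$ and $x_{i\ell}=x_{i,\ell-1}\tan y_i^\ell$, and let
$$u_i=\sum_{j=0}^FM^{-j^2}x_{ij}\,e_{2i-1+j}.$$
After the multiplication, the exponent of $M$ in term $j$ is $-(j-\ell)(j-\ell+1)$ plus a quantity independent of $j$. It is maximal exactly at $j=\ell-1$ and $j=\ell$. These two terms occupy the $i$th retained pair, and $(x_{i,\ell-1},x_{i\ell})$ is a positive multiple of $(\cos y_i^\ell,\sin y_i^\ell)$. □

We can now assemble the shattered set.

**Theorem 9.** *In either version, there is a shattered set on $n_0\le k^42^k$ rows with at least $(2-o(1))q^{-1}kn_0\ln k$ columns, each having $k+1$ entries and thresholds $p$.*

*Proof.* Take $B=k^32^k$ *blocks* of $r$ rows. For each $(\ell,j)\in[F]\times[T]$, take a further $h$ *anchor* rows. For every block and every $(\ell,j)$, create a column whose entries are in the rows of the block, followed by the anchors of $(\ell,j)$.

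Since $\lambda\le2k$ and $q\ge2^{-k-1}$, there are $FTh\le4B$ anchors. Thus $n_0\le B(r+4)\le k^42^k$, and the ratio of columns to rows is at least
$$\frac{FT}{r+4}=(2-o(1))\,q^{-1}k\ln k .$$

Fix any labeling. Draw an independent test for each $(\ell,j)$, shared by all blocks. Call a block *good* if, for each $\ell$, some state $y^\ell$ is accepted by all the tests $(\ell,j)$ with that block's labels. By Lemma 6, the expected number of bad blocks is at most $BFe^{-r/20}<2^k$. Fix tests with fewer than $2^k$ bad blocks. Fix accepted states for the good blocks, and then fix $K$ large enough for all of them.

Give each good block the vectors of Lemma 8. Give every bad block the last $r$ standard basis vectors, denoted $f_1,\dots,f_r$. It remains to choose the anchors and the column vectors.

Fix $(\ell,j)$. There are $2^k$ antipodal pairs in $\{\pm1\}^{k+1}$, so some pair $\pm\tau$ avoids the labels of all bad blocks in their columns for $(\ell,j)$. Define a linear map $L':\mathbb R^k\to\mathbb R^k$, vanishing on the first $k-r$ basis vectors, by
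$$L'f_i=(e_{i-1},0)\quad(2\le i\le r),\qquad\sum_{i\le r}\tau_iL'f_i+\sum_{t\le h}\tau_{r+t}b_t=0 .$$
Let $L$ be the map of Lemma 7 for this test, and put $\Lambda=L\Pi_\ell+L'$.

For each block, consider the vectors $\Lambda u_1,\dots,\Lambda u_r,b_1,\dots,b_h$. We claim that some $w\in\mathbb R^k$ realizes that block's labels on them, with thresholds $p$.

- For a bad block, the vectors span $\mathbb R^k$ and have dependence $\tau$, so Lemma 2 applies.
- For a good block, acceptance and Lemmas 2 and 7 give a solution with $L\iota_i(y^\ell)$ in place of $\Lambda u_i$. These $r$ rows have threshold zero, so positive rescaling does not affect their inequalities. By Lemma 8, the same $w$ works for all large $M$.

Fix $M$ large enough for all columns. Perturb each $\Lambda$ to be invertible while preserving these finitely many strict inequalities. Give the anchors of $(\ell,j)$ the vectors $\Lambda^{-1}b_t$, and give each column the vector $\Lambda^{\mathsf T}w$. Since $\langle u,\Lambda^{\mathsf T}w\rangle=\langle\Lambda u,w\rangle$, the labeling is realized. □

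If $n\ge k^52^k$, disjoint copies of this set cover at least $(1-1/k)n$ rows. Keep at most $m$ of their columns. If fewer than $m$ columns are used, give each remaining column any $k$ entries. Their labels can be realized after perturbing $U$ into general position. Substituting the two values of $q$ completes the proof of Theorem 1.

## 4 Rank-One Matrices

For rank one we can replace the bound of [1, Theorem 7] by an exact value. We need a multigraph version of a result of Thomassen and Toft [12] on non-separating cycles, and we include a proof. Two parallel edges count as a cycle.

**Lemma 10.** *Let $G$ be a connected loopless multigraph with at least two vertices, in which every vertex other than a given root has degree at least three. Then $G$ has a cycle whose edges can be deleted without disconnecting it.*

*Proof.* We use induction on the number of vertices. Suppose $G$ has two parallel edges. If deleting them leaves $G$ connected, we are done. Otherwise, apply induction to the resulting component that does not contain the root, rooted at its endpoint of the deleted edges. That endpoint still has positive degree, so the component has at least two vertices.

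Now let $G$ be simple. Deleting the root leaves minimum degree at least two, and hence a cycle. Take a maximal connected vertex set $A$ containing the root such that $G-A$ has a cycle, and let $C$ be a shortest such cycle. By maximality, every vertex outside $A$ with a neighbor in $A$ lies on all cycles of $G-A$. Fix such a vertex $w$.

Any component of $G-A-V(C)$ is therefore a tree, with no edge to $A$ and at most one edge to the path $C-w$. It cannot be a single vertex, which would have degree at most two. It cannot have two leaves, since each would need an edge to $C-w$. So there is no such component. As $C$ has no chord, each of its vertices has a neighbor in $A$, and deleting its edges leaves $G$ connected. □

**Theorem 11.** *For $1\le n\le m$, we have $\operatorname{pd}(n,m,1)=m+2n-2$.*

*Proof.* For the lower bound, take the first row, the first column and the diagonal. Use threshold $3$ at $(1,1)$ and threshold $1$ elsewhere. Set $u_1=1$, and choose $v_1\in\{2,4\}$ according to the label at $(1,1)$.

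The other entries of the first row and column can now be chosen freely, and $X_{ii}=X_{i1}X_{1i}/v_1$. If the label at $(i,i)$ is negative, choose $X_{i1},X_{1i}\in\{0,1.1\}$ according to their labels. If it is positive, choose the appropriate pair among $(10,10)$, $(10,\frac12)$, $(\frac12,10)$ and $(-10,-10)$.

For the upper bound, we prove $|S|\le m+2n-2$ for all $n,m\ge1$ by induction. This is clear when $n=1$ or $m=1$. View $S$ as a bipartite graph on rows and columns. If a vertex has degree at most one, delete it and apply induction. If two adjacent vertices have degree two, delete both, which lowers both sides by three. We show that no other case can occur.

In any other case, take a component $G$ and suppress its vertices of degree two. They are pairwise nonadjacent, so the result is a loopless multigraph of minimum degree at least three. Lift the cycle of Lemma 10 to a cycle $C$ of $G$. Deleting any matching of $C$ leaves $G$ connected, because each suppressed vertex on $C$ keeps one of its edges.

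We may assume that the thresholds are nonzero. The labeling $\operatorname{sign}P$ is realized by a rank-one matrix having the signs of $P$ on $S$. After negating rows and columns, we may therefore assume $P>0$.

Split $C$ into its two alternating matchings, ordered so that $\prod_{C_1}P_{ia}\le\prod_{C_2}P_{ia}$. Label $C_1$ negative and all other entries positive, and suppose $X_{ia}=u_iv_a$ realizes this labeling. Since $G-C_1$ is connected, all the $u_i$ and $v_a$ in $G$ have the same sign. Thus $X$ is positive on $C$, and
$$\prod_{C_1}P_{ia}>\prod_{C_1}X_{ia}=\prod_{C_2}X_{ia}>\prod_{C_2}P_{ia},$$
a contradiction. □

## 5 Other Aspect Ratios

When $m/n$ is well below $2^k$, a shattered set can have many more than $k+1$ entries per column. Let $H$ be the binary entropy in bits, and put $J(\alpha)=\alpha(1-H(1/\alpha))$. This function decreases strictly from $J(1)=1$ to $J(2)=0$. Define $\alpha(\beta)\in[1,2]$ by $J(\alpha(\beta))=\min\{\beta,1\}$.

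**Theorem 12.** *Suppose that $k\to\infty$, $n\ge2k$, $m/(kn)\to\infty$ and $\frac1k\log_2(m/n)\to\beta\in[0,\infty]$. Then both $\operatorname{vc}(n,m,k)$ and $\operatorname{pd}(n,m,k)$ equal $(\alpha(\beta)+o(1))km$.*

*Proof.* For fixed $\alpha\in(1,2)$ and $d=\lceil\alpha k\rceil$, Stirling's formula shows that both $\epsilon_d$ and $2^{1-d}\sum_{j\ge k}\binom{d-1}j$ equal $2^{-(J(\alpha)+o(1))k}$.

For the lower bound, $k$ entries per column suffice if $\beta\ge1$. Otherwise fix $1<\alpha<\alpha(\beta)$ and put $d=\lceil\alpha k\rceil$. Form $\lfloor n/d\rfloor$ disjoint groups of $d$ rows and distribute the columns evenly among them. Each column gets the $d$ entries of its group, and each group gets $2^{(\beta+o(1))k}$ columns.

By Cover's theorem [13], $d$ vectors in general position in $\mathbb R^k$ realize exactly $2\sum_{j<k}\binom{d-1}j$ labelings with zero thresholds. Multiply such vectors by independent random signs. A given labeling then fails with probability $2^{-(J(\alpha)+o(1))k}$. Since $J(\alpha)>\beta$, some choice of signs serves all columns of a group. Hence $\operatorname{vc}\ge\alpha km$.

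For the upper bound, fix $\alpha>\alpha(\beta)$, with $\alpha<2$ if $\beta>0$. Split the columns with at least $d=\lceil\alpha k\rceil$ entries into $s$ pieces of size $d$, discarding at most half of their entries. Then $|S|\le dm+2ds$, so it suffices to show $s=o(m)$.

If $s\ge\eta m$ along a subsequence, for some fixed $\eta>0$, then Lemma 4 applied to $\lceil\eta m\rceil$ pieces gives
$$\ln\frac1{1-\epsilon_d}=O\Big(\frac{kn}m\Big(k+\ln\frac mn\Big)\Big).$$
When $\beta=0$, the left side is $\Omega(k)$ because $\alpha>2$, while the right side is $o(k)$. When $\beta>0$, the left side is at least $2^{-(J(\alpha)+o(1))k}$, while the right side is at most $2^{-(\min\{\beta,1\}-o(1))k}$, and $J(\alpha)<\min\{\beta,1\}$. Both cases are contradictory. □

## 6 Discussion

The number of parameters gives the capacity of low-rank matrices up to a constant factor, and our results show the limits of this correspondence. No bound of the form $km+\operatorname{poly}(k)\,n$ holds, even for the VC-dimension. No bound $Ck(n+m)$ holds with $C<2$. By Theorems 11 and 12, the pseudodimension at rank $k$ can also be asymptotically twice $k$ times the pseudodimension at rank one. An analysis through sums of rank-one matrices, as proposed in [1], must allow for at least this factor.

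Two ranges remain open. We have not determined the leading constant for square matrices of large rank. Also, our sharp lower bound needs exponentially many rows, so that the anchors form a negligible fraction of them. We do not know whether the constants $2$ and $4$ in Theorem 1 are attained when $n$ is polynomial in $k$.
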